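# Control energy of memoryless linear fixed-time consensus for double-integrator systems under unknown topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the control energy of fixed-time consensus grows with the number $N$ of double-integrator agents when the unweighted topology is unknown. The algorithms considered are linear and memoryless, and apply common time-varying gains, independent of the topology and of $N$, to degree-normalized relative states. A sampled algorithm is designed whose energy per agent is $O(N^2\log^{17}N)$ on every fixed digraph with a spanning tree. Gains that blow up at most polynomially need exponential energy. The exponent 2 is optimal, along infinitely many $N$, among algorithms with continuous feedback, bounded velocity steps, or subpolynomial position spread. On connected undirected graphs, a nondecreasing bound $O(F(N))$ on the degree-weighted mean energy is attainable if and only if $\sum_N 1/(NF(N))<\infty$. For directed switching with a fixed period of at least two and a joint spanning tree, the optimal energy of sampled algorithms is $N^{2N}e^{O(N)}$.

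## 1. Introduction

Consensus underlies formation control, flocking and many other coordination tasks. Its algorithms are commonly classified by the way in which they converge. Asymptotic algorithms were developed for fixed and switching topologies in [2,3]. Finite-time algorithms followed [4], and then fixed-time algorithms, whose settling time is bounded independently of the initial states [5,6].

Liu, Zhao, Ren and Chen [1] showed that double integrators can meet a pre-assigned deadline $T_s$ without knowing the directed topology. Their agents sample at intervals $6T_s/(\pi k)^2$ and make a minimum-energy maneuver between samples. The method was extended to general linear agents in [7]. A parallel line of work uses continuous feedback with gains that grow like powers of $1/(T_s-t)$ [8].

Each maneuver in [1] is energy-optimal, but the energy of the whole motion is not estimated there. A planner who knew all the states could reach consensus with bounded energy per agent. This raises a question: *how much energy must an algorithm of this form spend because it does not know the network?*

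Related limits concern other settings. Noise sensitivity and accumulated gain in prescribed-time control are studied in [9,10], and [10] lists limits on input energy as open. The energy needed to steer a known network is estimated in [11], and steady-state limits of local feedback are derived in [12]. The total $s$-energy of [13] measures edge lengths in averaging systems with no deadline. A single noisy system with an unknown input gain is treated by adaptive control in [14]. None of these gives the growth rates sought here.

This paper answers the question for the memoryless linear class (2) below, in three settings.

Firstly, under a directed fixed topology, a new algorithm has energy $O(N^2\log^{17}N)$, although averaging may take exponentially many rounds. The algorithm of [1] has exponential energy for every sampling schedule, as does every algorithm in the class whose gains blow up at most polynomially. Two lower bounds show that the exponent 2 is optimal under either a step condition or a spread condition.

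Secondly, under an undirected fixed topology, the attainable growth rates of the mean energy are characterized exactly. The rate $\log^{1+\varepsilon}N$ is attainable and $\log N$ is not.

Thirdly, under directed periodic switching, the optimal energy of sampled algorithms is $N^{2N}e^{O(N)}$, already for period two.

Section 2 fixes the notation. Sections 3 and 4 give the upper and lower bounds for directed fixed topologies. Sections 5 and 6 treat undirected and switching topologies, Section 7 works out an example, and Section 8 concludes.

## 2. Preliminaries

Graphs are unweighted and have $N\ge2$ nodes. Let $\mathcal N_i$ be the set of other nodes that node $i$ measures, and put
$$(Lx)_i=\frac1{|\mathcal N_i|+1}\sum_{j\in\mathcal N_i}(x_i-x_j),\qquad Q=\frac L2,\qquad P=I-Q .$$
Both $I-L$ and $P$ are stochastic. Moreover, $\|Q\|_\infty\le1$, $P_{ii}\ge1/2$, and $P_{ij}\ge1/(2N)$ for $j\in\mathcal N_i$. Write $\operatorname{osc}(y)=\min_a\|y-a\mathbf 1\|_\infty$.

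Positive constants $c,C$ may change from line to line. They may depend on the algorithm, but not on the topology or on $N$.

**Lemma 1.** Suppose that the graphs $\mathcal G_0,\mathcal G_1,\dots$ have period $p\ge1$ and that their union has a directed spanning tree. Then any product of $\tau=pN2^{pN}N^N$ consecutive matrices $P_k$ reduces osc by at least one half.

**Proof.** In a product of $pN$ consecutive factors, follow the tree from any node to the root. Use at most one edge in each block of $p$ factors, and diagonal entries otherwise. All entries in the root's column are therefore at least $\epsilon=2^{-pN}N^{-N}$. The product multiplies osc by at most $1-\epsilon$, and $(1-\epsilon)^{1/\epsilon}\le1/2$. ∎

The lower bounds use a *slow ring* $\mathcal R(n,\ell)$ with $n\ge2$. Its $n\ell$ nodes are $(a,s)$, where $a\in\mathbb Z_n$ and $0\le s<\ell$, and $(a,\ell)$ means $(a+1,0)$. Node $(a,0)$ measures $(a,1)$. For $s\ge1$, node $(a,s)$ measures $(a,0)$ and $(a,s+1)$. This graph is strongly connected.

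**Lemma 2.** Let $\kappa_\ell=5\cdot2^{\ell-1}-3$, and let $\omega^n=1$, $\omega\ne1$. For all large $\ell$, uniformly in $n$ and $\omega$, the matrix $L$ of $\mathcal R(n,\ell)$ has an eigenvalue
$$\lambda=\frac{1-\omega}{\kappa_\ell}\big(1+O(\ell2^{-\ell})\big).$$
It can be taken real if $\omega=-1$.

**Proof.** Define $\psi_0=0$, $\psi_1=2$ and $\psi_{s+1}=3+(2-3\lambda)\psi_s$ for $s\ge1$. Substitution shows that $f(a,s)=\omega^a(1-\lambda\psi_s)$ satisfies $Lf=\lambda f$ whenever $\lambda\psi_\ell(\lambda)=1-\omega$.

The polynomial $\psi_\ell$ has positive coefficients in the variable $2-3\lambda$, and $\psi_\ell(0)=\kappa_\ell$. Hence $\psi_\ell(\lambda)=\kappa_\ell(1+O(\ell2^{-\ell}))$ on the disc $|\lambda|\le4/\kappa_\ell$. The map $\lambda\mapsto(1-\omega)/\psi_\ell(\lambda)$ sends this disc into itself, so it has a fixed point. For $\omega=-1$ it also preserves the real diameter. ∎

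## 3. Polynomial control energy under a directed fixed topology

The agents obey
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad i=1,\dots,N. \tag{1}$$
States are scalar, since vector states can be treated coordinatewise. Time is scaled so that $T_s=1$. For another deadline, with velocities measured in units of $1/T_s$, every energy is multiplied by $T_s^{-3}$.

The algorithms under study are
$$u(t)=-\alpha(t)Lx(s(t))-\beta(t)Lv(s(t)),\qquad 0\le t<1, \tag{2}$$
with $u=0$ afterwards. The real gains $\alpha,\beta$ are locally square integrable on $[0,1)$. For *continuous feedback*, $s(t)=t$. For a *sampled* algorithm, $s(t)=t_k$ on $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$ and $t_k\to1$. Neither the gains nor the schedule may depend on the topology or on $N$.

**Definition 1.** Algorithm (2) is *universal* if $x_i-x_j\to0$ and $v_i-v_j\to0$ as $t\to1$, for all initial states on every graph with a directed spanning tree. Its *energy* and *spread* on a graph $\mathcal G$ are
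$$E(\mathcal G)=\sup\max_i\int_0^1u_i^2\,dt,\qquad S(\mathcal G)=\sup\max_{i,j}\sup_{t<1}|x_i(t)-x_j(t)|,$$
where the outer suprema are over $\|x(0)\|_\infty,\|v(0)\|_\infty\le1$. Their maxima over such graphs with at most $N$ nodes are $E_N$ and $S_N$.

Put $h_k=t_{k+1}-t_k$ and $r_k=1-t_k$. The proposed algorithm is
$$u_i(t)=-\frac1{h_k(|\mathcal N_i|+1)}\sum_{j\in\mathcal N_i}\left[\frac{x_i(t_k)-x_j(t_k)}{r_k}+\frac{v_i(t_k)-v_j(t_k)}2\right] \tag{3}$$
for $t_k\le t<t_{k+1}$, with the schedule
$$t_k=1-\frac1{\log_2\log_2(k+4)}. \tag{4}$$

**Remark 1.** An agent that brakes uniformly from $t_k$ until the deadline stops at $x_i+r_kv_i/2$. Algorithm (3) averages these stopping points. Under (4), the rounds $2^j\le k<2^{j+1}$ receive a total time of order $1/(j\log^2j)$. In [1] they receive a time of order $2^{-j}$.

Call a schedule *regular* if $h_l\le Ch_k$ whenever $1/2\le(l+1)/(k+1)\le2$. Schedule (4) is regular. For a regular schedule, summation over $k\le l\le2k+1$ and over $\lfloor k/2\rfloor\le l<k$ gives
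$$h_k/r_k\le C/(k+1),\qquad r_{\lfloor k/2\rfloor}\le Cr_k .$$
Also $r_k\le Cr_{k+1}$, and $1/h_k$ grows at most polynomially.

Three lemmas prepare the main result. The first allows the topology to switch.

**Lemma 3.** Run (3) with a regular schedule and matrices $Q_k,P_k$ in round $k$. Let $V$ be a subspace invariant under all $P_k$. Let $\|\cdot\|$ be a seminorm on $V$ that no $P_k$ increases and that every product of $\tau$ consecutive $P_k$ reduces by at least one half. Suppose that, for some norm $|\cdot|$,
$$|Q_{l+m}P_{l+m-1}\cdots P_l\,y|\le b_m\|y\|\qquad(y\in V,\ l,m\ge0).$$
If $x(0),v(0)\in V$ have seminorm at most 1, then for $t\in[t_k,t_{k+1}]$,
$$\|x(t)\|\le Cr_\tau^{-2},\qquad \|x(t)\|+\|v(t)\|\le Cr_\tau^{-4}r_k .$$
Furthermore,
$$\int_0^1|u|^2dt\le Cr_\tau^{-8}\sum_{m\ge0}\frac{b_m^2}{h_m}, \tag{5}$$
and $u$ is bounded if $b_m$ decays exponentially.

**Proof.** Let $x_k,v_k$ denote the sampled vectors. Put $y_k=x_k+r_kv_k/2$, $\hat x_k=x_k/r_k^2$ and $\hat y_k=y_k/r_k^2$. The input in round $k$ is $-2Q_ky_k/(h_kr_k)$. Integration gives the first identity below, and $x_{k+1}-x_k=h_k(v_k+v_{k+1})/2$ gives the second:
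$$y_{k+1}=P_ky_k+\frac{h_k}2v_k,\qquad \hat x_{k+1}=\hat x_k+\frac{h_k}{r_{k+1}}\hat y_k+\frac{h_k}{r_k}\hat y_{k+1}. \tag{6}$$

Firstly, we bound the transient. Let $\rho_k=\max(\|x_k\|,\|y_k\|)$, so that $\|v_k\|\le4\rho_k/r_k$. By (6), $x_{k+1}$ is a convex combination of $x_k,y_k,y_{k+1}$. Thus
$$\rho_{k+1}\le(1+2h_k/r_k)\rho_k\le(r_k/r_{k+1})^2\rho_k .$$
Hence $\rho_k\le Cr_k^{-2}$, and $M_k:=\max_{l\le k}\rho_l/r_l^2\le Cr_k^{-4}$.

Secondly, we show that $M_k$ is bounded. With $k'=\lfloor k/2\rfloor$,
$$y_k=P_{k-1}\cdots P_{k'}y_{k'}+\frac12\sum_{l=k'}^{k-1}h_lP_{k-1}\cdots P_{l+1}v_l . \tag{7}$$
Regularity gives, for $k\ge1$,
$$\|\hat y_k\|\le CM_k\big(2^{-\lfloor k/(2\tau)\rfloor}+\tau h_k/r_k\big)\le CM_k\tau/k .$$
For $k>k_0\ge1$, the second identity in (6) then yields
$$\|\hat x_k\|\le M_{k_0}+CM_k\tau\sum_{l\ge k_0}l^{-2}.$$
Take $k_0$ to be a large constant multiple of $\tau$. Then $M_k\le M_{k_0}+M_k/2$, so $M:=\sup_k M_k\le Cr_\tau^{-4}$. It follows that
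$$\rho_k\le C\min(r_k^{-2},r_\tau^{-4}r_k^2)\le Cr_\tau^{-2}.$$
The state bounds follow because $v$ is affine between samples.

Finally, applying $Q_k$ to (7) shows that in round $k$,
$$|u|\le CM\Big(\frac{b_{\lceil k/2\rceil}}{h_k}+\sum_mb_m\Big).$$
This proves the boundedness claim. Squaring and integrating proves (5), because $\sum h_m=1$ implies $(\sum b_m)^2\le\sum b_m^2/h_m$. ∎

The next lemma is a resolvent version of the polygon argument of Dmitriev and Dynkin [15]. Only a quickly reached set of nodes has to be counted.

**Lemma 4.** Suppose that the Markov chain $P$ reaches a set $\mathcal A$ of $n$ nodes in expected time at most $\sigma$ from every node. There are absolute constants such that
$$\|(e^{\mathrm i\theta}I-P)^{-1}\|_\infty\le Cn/|\theta|\qquad\text{if }0<|\theta|\le\pi\text{ and }|\theta|\sigma\le c/n^2 .$$

**Proof.** By conjugation, take $\theta>0$. Since $2P-I$ is stochastic, the resolvent norm is at most $2/(|2e^{\mathrm i\theta}-1|-1)\le C/\theta^2$. This settles the case $\theta\ge1/(8n)$.

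Otherwise choose an integer $m$ with $\gamma=m\theta\in[1/(8n),1/(4n)]$. Let $\|f\|_\infty=1$ and $\eta=\|e^{\mathrm i\theta}f-Pf\|_\infty$. We must show $\eta\ge c\theta/n$, so assume $\eta\le\theta$.

Then $\|f-Pf\|_\infty\le2\theta$. By optional stopping, every entry of $f$ is within $\epsilon=2\theta\sigma$ of the polygon $\Pi=\operatorname{conv}\{f_a:a\in\mathcal A\}$. The same holds for $P^mf$. Since $\|P^mf-e^{\mathrm i\gamma}f\|_\infty\le m\eta$, the support function $\chi(\phi)=\max_{z\in\Pi}\operatorname{Re}(e^{-\mathrm i\phi}z)$ satisfies
$$\chi(\phi-\gamma)-\chi(\phi)\le\epsilon+m\eta .$$
The left side has mean zero, so its $L^1$ norm is at most $4\pi(\epsilon+m\eta)$. Therefore
$$\int_0^{2\pi}|\chi(\phi+\gamma)-2\chi(\phi)+\chi(\phi-\gamma)|\,d\phi\le8\pi(\epsilon+m\eta). \tag{8}$$

The circle splits into at most $n$ arcs on each of which $\chi$ is a sinusoid. Outside a set of measure $2n\gamma\le1/2$, the integrand in (8) thus equals $2(1-\cos\gamma)|\chi(\phi)|$. Also $|\chi|\le1$, and $\chi(\phi)\ge\cos(\phi-\phi_0)-\epsilon$ for some $\phi_0$. The integral is consequently at least
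$$2(1-\cos\gamma)(3/2-\pi\epsilon).$$
The hypothesis, with $c$ small, ensures $\epsilon\le\gamma^2/(32\pi)$, so this is at least $\gamma^2/2$. Then (8) gives $m\eta\ge\gamma^2/(32\pi)$, that is, $\eta\ge c\theta/n$. ∎

**Lemma 5.** If the graph has a directed spanning tree, then for $k\ge2$,
$$\|QP^k\|_\infty\le\frac{C\log^2N}{k}\Big(1+\frac{N\log N}{\log k}\Big).$$

**Proof.** Firstly, we find $n\le\min\{N,C(1+N\log N/\log k)\}$ and a function $\delta$ such that
$$\|(e^{\mathrm i\theta}I-P)^{-1}\|_\infty\le1/(2\delta(\theta)).$$
Fix a large constant $A\ge16$. If $k\le N^A$, apply Lemma 4 to all nodes, with $\sigma=0$. This gives $n=N$ and $\delta=c|\theta|/n$.

If $k>N^A$, put $\ell=\lfloor\log k/(8\log 2N)\rfloor\ge1$. Let $\mathcal A$ consist of the root and a smallest class of tree depths modulo $\ell$. Then $n\le1+N/\ell$, and every node is within $\ell$ tree edges of $\mathcal A$. Hence one may take $\sigma=\ell(2N)^\ell\le k^{1/4}$. Apply Lemma 4 to $\mathcal A$ when $|\theta|\le ck^{-1/2}$, and to all nodes otherwise. Since $N\le k^{1/8}$, this gives $\delta=c\min(|\theta|/n,k^{-5/8})$.

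Secondly, we use the contour method for Ritt operators (see [16]). By a Neumann series, all eigenvalues other than 1 lie inside the curve $z=(1-\delta(\theta))e^{\mathrm i\theta}$, and the resolvent on this curve has norm at most $1/\delta$.

Let $\nu=\lceil\log_2N\rceil+1$. The eigenvalue 1 is semisimple, so $(1-z)^\nu z^k(zI-P)^{-1}$ is holomorphic there. Cauchy's formula gives
$$\|Q^\nu P^k\|_\infty\le\int_0^\pi(2\theta)^\nu\frac{e^{-k\delta(\theta)}}{\delta(\theta)}\,d\theta\le\nu!\,(C_1n/k)^\nu . \tag{9}$$
Indeed, the part with $\delta=c\theta/n$ is at most $(n/c)(\nu-1)!\,(2n/(ck))^\nu$, and $n\le2^\nu$. The other part occurs only for $k>N^A$. It is at most $Ck^{5/8}(2\pi)^\nu\exp(-ck^{3/8})$, which is at most $k^{-\nu}$ when $A$ is large.

Finally, we interpolate. Put $m=\lfloor k/(C_1n)\rfloor$. If $m<2\nu^2$, the claim follows from $\|QP^k\|_\infty\le1$. Otherwise consider the matrix polynomial
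$$\Psi(l)=\sum_{j<\nu}\binom lj(-Q)^jP^k .$$
For integers $l\ge0$, Newton's remainder formula reads
$$P^{k+l}-\Psi(l)=(-Q)^\nu P^k\sum_{a=0}^{l-\nu}\binom{l-1-a}{\nu-1}P^a .$$
The coefficients sum to $\binom l\nu$. By (9), $\|\Psi(l)\|_\infty\le2$ at the integers of $[0,m]$.

Let $\mu$ be the maximum of $\|\Psi\|_\infty$ on $[0,m]$. Markov's polynomial inequality gives $\|\Psi'\|_\infty\le2\nu^2\mu/m$ there. As in [17], comparison with the nearest integer gives $\mu\le2+\mu/2$. Thus
$$\|QP^k\|_\infty=\|\Psi(1)-\Psi(0)\|_\infty\le8\nu^2/m .$$
This proves the claim. ∎

**Theorem 1.** Algorithm (3) with schedule (4) is universal and has bounded inputs on each graph with a directed spanning tree. Moreover,
$$E_N\le CN^2\log^{17}N,\qquad S_N\le C\log^2N .$$

**Proof.** Apply Lemma 3 with the seminorm osc, the maximum norm, and $\tau$ from Lemma 1 with $p=1$. Here $\log\tau\le CN\log N$, so $r_\tau^{-1}\le C\log N$. One may take
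$$b_m=\|QP^{\lceil m/2\rceil}\|_\infty\,2^{-\lfloor m/(2\tau)\rfloor}.$$
This proves every assertion except the energy bound.

By Lemma 5, the indices $2^j\le m<2^{j+1}$, $j\ge2$, contribute at most
$$C\log^4N\,\Big(1+\frac{N\log N}j\Big)^2\,j\log^2j\;4^{-\lfloor2^{j-1}/\tau\rfloor}$$
to the sum in (5). The last factor decays doubly exponentially beyond $j=\log_2\tau$. The sum is therefore at most $CN^2\log^9N$. Multiplication by $r_\tau^{-8}$ gives the result. ∎

**Remark 2.** Theorem 1 concerns energy in the ideal model. Schedule (4) samples far more densely than that of [1], and no saving in measurements or robustness to noise is claimed.

## 4. Lower bounds under a directed fixed topology

This section shows when the exponent in Theorem 1 is optimal. One of the two bounds uses the following condition.

**Assumption 1 (bounded velocity steps).** The feedback is continuous, or $\sup_k\int_{t_k}^{t_{k+1}}|\beta|\,dt<\infty$.

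The integral equals $1/2$ for (3), and $5/3$ for the algorithm of [1].

From now on, $|\cdot|$ and $\|\cdot\|$ denote the Euclidean norm and its matrix norm. Put $K=(\alpha,\beta)$ and $G(t)=\int_0^t|K|$. Let $t^*(g)$ be the first time at which $G=g$. For $\lambda\in\mathbb C$, define the row vector $X=(X_1,X_2)$ by
$$\ddot X(t)=-\lambda K(t)\Phi(s(t)),\qquad \Phi=\begin{pmatrix}X\\ \dot X\end{pmatrix},\qquad\Phi(0)=I .$$
For $\lambda=0$ the solution is $\Phi_0(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix}$.

**Lemma 6.** Let the algorithm be universal, and let $\lambda\ne0$ be an eigenvalue of $L$ for a graph $\mathcal G$ with a directed spanning tree.

1. One has $\Phi(t)\to0$ as $t\to1$, $\int_0^1|\ddot X|^2\le4E(\mathcal G)$, and $|X|\le CS(\mathcal G)$.
2. While $|\lambda|G(t)\le1/40$, one has $\|\Phi-\Phi_0\|\le0.06$, and the singular values of $\Phi$ lie in $[1/2,2]$.
3. The function $G$ is unbounded. With $g=1/(40|\lambda|)$,
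$$\int_0^1|\ddot X|^2dt\ge\frac{c}{t^*(g)-t^*(g/2)} .$$

**Proof.** Let $Lf=\lambda f$ with $\|f\|_\infty=1$. The real and imaginary parts of $X_1f$ and $X_2f$ are trajectories of (1)–(2). A stationary distribution of $P$ annihilates $f$, so the entries of $f$ have diameter at least 1. This proves part 1.

Integration gives $\sup\|\Phi-\Phi_0\|\le\sqrt2|\lambda|G\sup\|\Phi\|$, with suprema over $[0,t]$. The singular values of $\Phi_0$ lie in $[0.618,1.619]$, and part 2 follows.

Lemma 2 supplies arbitrarily small eigenvalues, so parts 1 and 2 force $G\to\infty$. On $[t^*(g/2),t^*(g)]$ one has $|\ddot X|\ge|\lambda||K|/2$, whose integral is $1/160$. The Cauchy–Schwarz inequality proves part 3. ∎

**Remark 3.** If $|K(t)|\le C(1-t)^{-a}$ with $a>1$, then $1-t^*(g/2)\le Cg^{-1/a}$. Lemma 6 applied to $\mathcal R(2,\lfloor N/2\rfloor)$ gives $E_N\ge c\,2^{N/(2a)}$. Thus every universal algorithm with polynomially growing gains has exponential energy.

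We also need the determinant $d=\det\Phi$, which satisfies $\dot d=X_1\ddot X_2-X_2\ddot X_1$. For continuous feedback, $d=\exp(-\lambda\int_0^t\beta)$. In the sampled case,
$$\Phi(t_{k+1})=(\Phi_0(h_k)-\lambda B_k)\Phi(t_k),\qquad B_k=\int_{t_k}^{t_{k+1}}\binom{t_{k+1}-t}{1}K(t)\,dt .$$
Consequently,
$$d(t_k)=\prod_{l<k}(1-a_l\lambda+c_l\lambda^2), \tag{10}$$
where $a_l=\int_{t_l}^{t_{l+1}}(\beta-(t-t_l)\alpha)\,dt$ and $c_l=\det B_l$ are real.

**Theorem 2.** Consider any universal algorithm (2).

(i) Under Assumption 1, $E_N\ge cN^2/\log^{10}N$ for infinitely many $N$.

(ii) If the algorithm is sampled, then $S_N^2E_N\ge cN^2/\log^2N$ for infinitely many $N$, without Assumption 1.

**Proof.** Since $S_N\ge2$, we may assume that $E_N\le N^2$ for all large $N$.

*Part (i).* Let $m$ be large and $n=2^m$. Among the $m^3$ intervals
$$[t^*(2^j),t^*(2^{j+m})],\qquad j=m^4+am,\quad0\le a<m^3,$$
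choose one, $[t',t'']$, of length at most $m^{-3}$.

Lemma 2 gives a real eigenvalue $\lambda_0$ of $\mathcal R(2,\ell_0)$, and an eigenvalue $\lambda$ of $\mathcal R(n,\ell)$ with $\omega=e^{2\pi\mathrm i/n}$. They can be chosen so that $\ell_0,\ell\le3m^4$, both moduli lie in $[c2^{-j},2^{-j}/40]$, and $|\operatorname{Re}\lambda|\le4|\lambda|/n$. Hence
$$|\operatorname{Re}\lambda|\,G(t'')\le1/10,\qquad|\lambda|^2G(t'')=o(1). \tag{11}$$
Below, $X$, $\Phi$ and $d$ refer to $\lambda$.

Firstly, $|d(s(t))|\ge1/2$ for $t\le t''$. For continuous feedback this follows from (11). In the sampled case, put $g_k=\int_{t_k}^{t_{k+1}}|K|$. Then $|a_k|\le2g_k$, and Assumption 1 gives $|c_k|\le Cg_k$. Each factor of (10) has modulus at least $1-2g_k|\operatorname{Re}\lambda|-Cg_k|\lambda|^2$, so (11) again suffices.

Secondly, we bound $\Phi$ by comparison with the real mode. Let $Y$ be the solution $X_1$ associated with $\lambda_0$. Since $E(\mathcal R(2,\ell_0))\le Cm^8$, Lemma 6 and Cauchy–Schwarz give
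$$\int_0^{t''}|\ddot Y|\le Cm^{5/2}.$$
Thus, on $[0,t'']$, one has $|\dot Y|\le Cm^{5/2}$ and $|Y-1|\le0.06+Cm^{-1/2}\le1/2$.

Let $Z$ be either component of $X$, and put $q=Z/Y$ and $w=Y\dot Z-\dot YZ$. With $s=s(t)$, differentiation gives
$$\dot q=\frac w{Y^2},\qquad \dot w(t)=-\lambda\tilde\beta(t)w(s)+Y(t)\ddot Y(t)\Big(\frac\lambda{\lambda_0}q(s)-q(t)\Big).$$
Here $\tilde\beta(t)=\beta(t)Y(t)/Y(s)$ is real, and $|\tilde\beta|\le3|\beta|$.

The homogeneous equation for $w$ has bounded transition factors on $[0,t'']$. For continuous feedback they are $\exp(-\lambda\int\tilde\beta)$, so (11) applies. In the sampled case they are products of terms $1-\lambda b$ with $b$ real, $|b|\le C$ and $\sum|b|\le3G(t'')$. These products are bounded by (11), since
$$|1-\lambda b|^2\le1+2|\operatorname{Re}\lambda||b|+|\lambda|^2b^2 .$$
Moreover, $q$ is bounded on $[0,t']$ by Lemma 6. Taking suprema over $[0,t'']$, we obtain
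$$\sup|w|\le C(1+m^{5/2}\sup|q|),\qquad\sup|q|\le C+Cm^{-3}\sup|w| .$$
For large $m$ this gives $\sup|q|\le C$, and then $\|\Phi\|\le Cm^{5/2}$.

Finally, the least singular value of $\Phi$ is $|d|/\|\Phi\|$. Hence $|\ddot X|\ge cm^{-5/2}|\lambda||K|$, and $\int_{t'}^{t''}|\ddot X|\ge cnm^{-5/2}$. Cauchy–Schwarz gives $E(\mathcal R(n,\ell))\ge cn^2/m^2$. Since $N=n\ell\le3nm^4$ and $m\le\log_2N$, part (i) follows.

*Part (ii).* The series $\sum(|a_k|+|c_k|)$ diverges, since otherwise (10) would not tend to zero for small $\lambda$. For large $J$, define $\Lambda>0$ by
$$\sum_{k<J}\gamma_k=\frac14,\qquad\gamma_k=\frac{|a_k|}\Lambda+\frac{|c_k|}{\Lambda^2}.$$
Then $\Lambda\to\infty$ with $J$.

Firstly, we bound the quadratic coefficients. Take an eigenvalue $\lambda_0\in[c/\Lambda,1/\Lambda]$ of $\mathcal R(2,\ell_0)$, with $\ell_0\le C\log\Lambda$. For this mode, $|d(t_k)|\ge3/4$ when $k\le J$. Put $e_k=\int_{t_k}^{t_{k+1}}|\ddot X|^2$. Hadamard's determinant inequality, applied to
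$$-\lambda_0B_k\Phi(t_k)=\int_{t_k}^{t_{k+1}}\binom{t_{k+1}-t}{1}\ddot X\,dt,$$
gives $\lambda_0^2|c_k||d(t_k)|\le h_k^2e_k$. By Hölder's inequality,
$$\sum_{k<J}(|c_k|/\Lambda^2)^{1/3}\le C\Big(\sum_k e_k\Big)^{1/3}\le C\log\Lambda . \tag{12}$$

Write $\lambda=\zeta/\Lambda$. Let $q_k(\zeta)$ be the product of those factors in (10) whose zeros are not real. Set $\mathbf q=(4\gamma_kq_k)_{k<J}$. Using (12) and $\log(1+x)\le\frac32x^{2/3}$, we get
$$\|\mathbf q(0)\|_1=1,\qquad\|\mathbf q(\zeta)\|_1\le\exp(M|\zeta|^{2/3}),\qquad M=C\log\Lambda .$$

Suppose that $|\operatorname{Re}\zeta|\le1\le|\operatorname{Im}\zeta|$. A factor with only real zeros has modulus at least its modulus at $\operatorname{Re}\zeta$, and hence at least $1-\gamma_l$. Thus $|d(t_k)|\ge\frac34|q_k|$. Also $|a_k\lambda-c_k\lambda^2|\ge|\zeta|\gamma_k/3$. If $\lambda$ is an eigenvalue for $\mathcal G$, it follows that
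$$\frac{|\zeta|}{16}\|\mathbf q(\zeta)\|_1\le\sum_{k<J}|d(t_{k+1})-d(t_k)|\le\int_0^1|X||\ddot X|\le CS(\mathcal G)\sqrt{E(\mathcal G)} . \tag{13}$$

Secondly, we find a large region where $\mathbf q$ is not small. Put $R=\Lambda^{1/4}$, $\Delta=R^{1/3}/M$ and $\mathbf g(\zeta)=\mathbf q(\zeta)\exp(MR^{-4/3}\zeta^2)$. Since $x^{2/3}\le1+x^2/2$,
$$\log\|\mathbf g(\sigma+\mathrm iy)\|_1\le MR^{2/3}\Big(1+\frac{3\sigma^2-y^2}{2R^2}\Big).$$
The maximum $\mu\ge1$ of $\|\mathbf g\|_1$ on the imaginary axis is therefore attained at some $\mathrm iy_*$ with $0\le y_*\le\sqrt2R$. The three-lines theorem gives $\|\mathbf g(\sigma+\mathrm iy)\|_1\le\mu e^{5|\sigma|/(2\Delta)}$ for $|\sigma|\le R$. By Cauchy's estimate, $\|\mathbf g'\|_1\le e^5\mu/\Delta$ for $|\sigma|\le\Delta$. Consequently, for large $\Lambda$,
$$\|\mathbf q(\zeta)\|_1\ge1/4\qquad\text{if }|\zeta-\mathrm iy_*|\le\Delta/300\text{ and }|\operatorname{Re}\zeta|\le1 . \tag{14}$$

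Finally, we place an eigenvalue in this region. Put $y=y_*+\Delta/600$. Choose $\ell$ with $\rho=\Lambda/\kappa_\ell\in[y^2,4y^2]$, and let $n$ be the integer nearest to $2\pi\rho/y$. Lemma 2 with $\omega=e^{-2\pi\mathrm i/n}$ gives an eigenvalue $\zeta/\Lambda$ of $\mathcal R(n,\ell)$ with
$$\zeta=\rho(1-e^{-2\pi\mathrm i/n})+O(\Lambda^{-1/4}\log\Lambda).$$
Hence $|\operatorname{Re}\zeta|\le1$ and $|\operatorname{Im}\zeta-y|\le1$. By (13) and (14), $S^2E\ge cy^2$ on this graph. Its size $N=n\ell$ satisfies $\Lambda^{1/13}\le N\le Cy\log\Lambda$, which proves part (ii). ∎

**Remark 4.** An energy $O(N^{2-\varepsilon})$ would require both unbounded velocity steps and a spread that is polynomially large for infinitely many $N$. Whether such an algorithm exists is not settled here. Since $S_N\le4+2\sqrt{E_N}$, Theorems 1 and 2 place the unrestricted exponent in $[1,2]$.

## 5. Control energy under an undirected fixed topology

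For a connected undirected graph, let $\xi_i$ be proportional to $|\mathcal N_i|+1$, with $\sum\xi_i=1$. Let $U_N$ be the supremum of
$$\sum_i\xi_i\int_0^1u_i^2\,dt$$
over these graphs with at most $N$ nodes and the initial states in Definition 1. Up to a factor of two, this is the total cost of [1] with weights $\xi_i$. Assumption 1 is not needed in this section.

**Theorem 3.** Let $F$ be positive and nondecreasing. A universal algorithm (2) with $U_N=O(F(N))$ exists if and only if
$$\sum_{N\ge2}\frac1{NF(N)}<\infty . \tag{15}$$
In that case, (3) with a suitable regular schedule attains the bound. Schedule (4) gives $U_N=O(\log N\,(\log\log N)^{10})$.

**Proof.** Firstly, we prove necessity. For $j\ge2$, the undirected ring on $2^j$ nodes has the eigenvalue $\lambda_j=\frac43\sin^2(\pi/2^j)$, with an eigenvector of constant modulus. Its mode therefore satisfies $\int|\ddot X|^2\le4U_{2^j}$. Since $\lambda_{j+1}\le\lambda_j/2$, the time intervals in Lemma 6(3) have disjoint interiors. Their lengths sum to at most 1, so $\sum_j1/U_{2^j}<\infty$. Cauchy condensation gives (15).

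Secondly, we estimate the energy of (3). The matrix $Q$ is self-adjoint for the weights $\xi_i$, so its modes can be treated separately.

Let $\mu\in(0,1]$ be an eigenvalue. Its eigenvector $y$ changes sign. Normalizing $\|y\|_\infty=1$ and using a path in the graph gives
$$2\mu=\frac{\sum_{\text{edges}}(y_i-y_l)^2}{\sum_i(|\mathcal N_i|+1)y_i^2}\ge N^{-3}.$$
Choose $j$ with $2^{j-1}<1/\mu\le2^j$, so that $2^j\le N^5$.

Let $H_i$ be the total length of the rounds $2^i\le k+1<2^{i+1}$, and put $R_j=\sum_{i\ge j}H_i$. Suppose that the schedule is regular and that
$$H_i\ge c\,3^{-|i-j|}H_j\qquad\text{for all }i,j. \tag{16}$$
Apply Lemma 3 on the eigenspace, with $\tau=2^j$ and $b_m=\mu(1-\mu)^m$. The energy of a unit mode is at most
$$CR_j^{-8}\sum_{i\ge0}\frac{4^{i-j}\exp(-2^{i-j})}{H_i}\le\frac C{H_jR_j^8}. \tag{17}$$
Schedule (4) satisfies (16). For it, $H_j$ is of order $1/(j\log^2j)$ and $R_j$ is of order $1/\log j$. This proves the last assertion.

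Finally, assume (15) and define
$$\epsilon_j=\sum_{i=0}^j\frac{2^{i-j}}{F(\lceil2^{i/5}\rceil)},\qquad\Sigma_j=\sum_{i\ge j}\epsilon_i<\infty .$$
Then $1/2\le\epsilon_{j+1}/\epsilon_j\le3/2$ and $1/2\le\Sigma_{j+1}/\Sigma_j\le1$. Set $R_j=(\Sigma_j/\Sigma_0)^{1/9}$, and divide $H_j=R_j-R_{j+1}$ equally among its $2^j$ rounds.

Now $H_j$ is comparable to $\epsilon_j\Sigma_j^{-8/9}$, whose successive ratios lie in $[1/2,3]$. The schedule is therefore regular and satisfies (16). Universality follows from Lemmas 1 and 3. Moreover, $H_jR_j^8\ge c\epsilon_j\ge c/F(N)$ whenever $2^j\le N^5$. Substitution in (17) finishes the proof. ∎

**Remark 5.** Condition (15) plays the role of Kraft's inequality in universal coding of the integers [18]. Each dyadic network size needs its own portion of the available time.

## 6. Control energy under directed periodically switching topologies

Now let the graph $\mathcal G_k$ be used at the sampling instant $t_k$, as in [1].

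**Assumption 2.** The sequence $\mathcal G_k$ has period $p\ge2$, and its union has a directed spanning tree.

Let $E_{N,p}$ be the worst-case energy over these sequences with at most $N$ nodes.

**Theorem 4.** Under Assumption 2, algorithm (3) with schedule (4) achieves fixed-time consensus, and
$$E_{N,p}\le C^{pN}N^{2N}.$$
Every sampled algorithm (2) that achieves consensus on all such sequences satisfies $E_{N,p}\ge C^{-N}N^{2N}$ for all large $N$.

**Proof.** Firstly, apply Lemma 3 with osc, the maximum norm, $\tau$ from Lemma 1, and $b_m=2^{-\lfloor m/\tau\rfloor}$. Consensus follows. The sum in (5) is at most $C\tau^2\log^2\tau$, which proves the upper bound.

Secondly, put $n=N-1$ and label the nodes $0,\dots,n$. In rounds divisible by $p$, node 0 is isolated, and each node $i\ge1$ measures all other nodes in $\{1,\dots,\min(i+1,n)\}$. In the remaining rounds, the only edge lets node $n$ measure node 0. Assumption 2 holds with root 0.

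Let $\xi$ be the stationary distribution of $I-L$ on $\{1,\dots,n\}$ in the first graph. Balancing the flow across the cut after node $i$ gives
$$\frac{\xi_i}{i+1}\ge\frac{i\,\xi_{i+1}}{i+2},\qquad\text{hence}\qquad\xi_n\le\frac{n+1}{2(n-1)!}.$$

Finally, take $x(0)=0$, $v_0(0)=0$ and $v_i(0)=1$ for $i\ge1$. Node 0 never accelerates, so consensus forces all velocities to zero. In rounds of the first kind, $\sum_{i\ge1}\xi_iu_i=0$. In the other rounds, $u_i=0$ for $i<n$. Thus, at almost all times,
$$\Big|\frac d{dt}\sum_{1\le i<n}\xi_iv_i\Big|\le\xi_n|u_n| .$$
The sum must fall from $1-\xi_n$ to zero. Therefore $\int_0^1u_n^2\ge(1/\xi_n-1)^2$, and Stirling's formula gives the claim. ∎

**Remark 6.** Exponentially slow averaging under switching is known; see [19], which credits Cao, Spielman and Morse. Slow averaging alone does not force large energy, as Theorem 1 shows. In Theorem 4, all weighted momentum must pass through one agent of factorially small weight.

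## 7. An example

The algorithm of [1] is (2) with
$$\alpha=\frac{6(t_{k+1}+t_k-2t)}{h_k^3},\qquad\beta=\frac{2(2t_{k+1}+t_k-3t)}{h_k^2}.$$
Start it at rest in a real eigenmode with $0<\lambda<1/2$. Then $X_1(t_k)=(1-\lambda)^k$ and $\dot X_1(t_k)=0$, so
$$\int_0^1\ddot X_1^2\,dt=12\lambda^2\sum_{k\ge0}\frac{(1-\lambda)^{2k}}{h_k^3}.$$
For the schedule $h_k=6/(\pi(k+1))^2$ of [1], this is of order $\lambda^{-5}$. For any schedule, Hölder's inequality bounds it below by
$$12\lambda^2\Big(\sum_k(1-\lambda)^{k/2}\Big)^4\ge12\lambda^{-2}.$$
The undirected ring and the slow ring $\mathcal R(2,\lfloor N/2\rfloor)$ give the following comparison.

| Cost | Algorithm of [1] | Same gains, any schedule | Algorithm (3)–(4) |
|---|---|---|---|
| $U_N$ | $\ge cN^{10}$ | $\ge cN^4$ | $O(\log N(\log\log N)^{10})$ |
| $E_N$ | $\ge c\,2^{5N/2}$ | $\ge c\,2^N$ | $O(N^2\log^{17}N)$ |

## 8. Conclusion

For memoryless linear algorithms, the energy cost of an unknown topology has three regimes. The mean energy is slightly more than logarithmic on undirected graphs. The energy per agent is quadratic up to logarithms on directed fixed graphs, with optimality along infinitely many sizes under a step or spread condition. It is $N^{2N}e^{O(N)}$ for sampled algorithms under periodic switching. The exact directed exponent without either condition remains open. The lower bounds do not address nonlinear algorithms, internal memory or communication between agents.

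## References

[1] Y. Liu, Y. Zhao, W. Ren, G. Chen. Fixed-time consensus of multiple double-integrator systems under directed topologies: A motion-planning approach. arXiv preprint, May 2016.

[2] R. Olfati-Saber, R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automat. Control* 49, 2004.

[3] W. Ren, R. W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. *IEEE Trans. Automat. Control* 50, 2005.

[4] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica* 42, 2006.

[5] S. E. Parsegov, A. E. Polyakov, P. S. Shcherbakov. Fixed-time consensus algorithm for multi-agent systems with integrator dynamics. *Proc. IFAC NecSys*, 2013.

[6] Z. Zuo. Nonsingular fixed-time consensus tracking for second-order multi-agent networks. *Automatica* 54, 2015.

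[7] Y. Zhao, Y. Liu, G. Wen, W. Ren, G. Chen. Designing distributed specified-time consensus protocols for linear multiagent systems over directed graphs. *IEEE Trans. Automat. Control* 64, 2019.

[8] Y. Wang, Y. Song, D. J. Hill, M. Krstic. Prescribed-time consensus and containment control of networked multiagent systems. *IEEE Trans. Cybernetics* 49, 2019.

[9] R. Aldana-López, R. Seeber, H. Haimovich, D. Gómez-Gutiérrez. On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica* 158, 2023.

[10] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen. Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

[11] G. Yan, J. Ren, Y.-C. Lai, C.-H. Lai, B. Li. Controlling complex networks: How much energy is needed? *Phys. Rev. Lett.* 108, 2012.

[12] B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Trans. Automat. Control* 57, 2012.

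[13] B. Chazelle. The total $s$-energy of a multiagent system. *SIAM J. Control Optim.* 49, 2011.

[14] J. Carruth. A bounded regret strategy for linear dynamics with unknown control. arXiv:2311.13365.

[15] N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.

[16] B. Nagy, J. Zemánek. A resolvent condition implying power boundedness. *Studia Math.* 134, 1999.

[17] H. Ehlich, K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* 86, 1964.

[18] P. Elias. Universal codeword sets and representations of the integers. *IEEE Trans. Inform. Theory* 21, 1975.

[19] A. Olshevsky, J. N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454.
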